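\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\df}{\coloneqq}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\sfY}{\mathsf{Y}}
\newcommand{\sfZ}{\mathsf{Z}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sC}{\mathscr{C}^{\gamma}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

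\title[Optimal fast rates for non-irreducible Markov chains]{Optimal fast rates for learning from non-irreducible Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68Q32, 60J05, 62G08}
\keywords{Approximate sample error minimization, Fast rates, Markov chain, Minimax sample complexity, Wasserstein distance}

\begin{document}
\allowdisplaybreaks

\begin{abstract}
Sandri\'c and \v Sebek showed that approximate sample error minimization learns from a Markov chain that contracts in the $\mathrm{L}^1$-Wasserstein distance, whether or not the chain is irreducible. Their sample size grows at least quadratically in the inverse accuracy and in the relaxation time. We prove a localized bound that improves on both counts and requires only that the Wasserstein distances to equilibrium be summable. Together with lower bounds valid for all algorithms, it determines the minimax sample complexity under a small-error condition and, apart from one critical exponent, under entropy and Bernstein conditions with geometric or polynomial ergodicity. We then consider agnostic least squares over a $\gamma$-H\"older ball in dimension $d\ne2\gamma$. For contraction rate $\eta$, accuracy $\eps$ and confidence $1-\delta$, we show that the sample complexity has exact order
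$\eta^{-1}\bigl(\eps^{-\max\{1+d/(2\gamma),\,d/\gamma\}}+\eps^{-1}\ln(1/\eps)\ln(1/\delta)\bigr)$.
The factor $\ln(1/\eps)$, which does not occur for independent data, cannot be removed.
\end{abstract}

\maketitle

\section{Introduction}

Let $\sfX$ and $\sfY$ be measurable spaces of inputs and outputs, let $\sH\subseteq\sfY^{\sfX}$ be a class of measurable hypotheses, and let $\ell\colon\sfY\times\sfY\to[0,\infty)$ be a loss function. Write $\ell_h(x,y)\df\ell(h(x),y)$. The training data are the first $n$ states of a time-homogeneous Markov chain $\{Z_i\}_{i\ge0}$ on $\sfZ\subseteq\sfX\times\sfY$, with unknown transition kernel $\cP$ and invariant probability measure $\pi$. The optimal error and the excess error of $h\in\sH$ are
\[
\opt\df\inf_{h\in\sH}\pi(\ell_h),\qquad \cE(h)\df\pi(\ell_h)-\opt .
\]
A learning algorithm is a measurable map $\mathcal A\colon\bigcup_n\sfZ^n\to\sH$. Given $\eps,\delta\in(0,1)$, we ask how large $n$ must be in order that
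\begin{equation}\label{eq:goal}
\Prob_\mu\bigl(\cE(\mathcal A(Z_0,\dots,Z_{n-1}))<5\eps\bigr)\ge1-\delta
\quad\text{for every initial distribution }\mu .
\end{equation}
The factor $5$ is kept for comparison with \cite{SS}. Let $\pi_n$ be the empirical measure of $Z_0,\dots,Z_{n-1}$. An $\eps$-approximate sample error minimization ($\eps$-ASEM) algorithm is one whose output $\hat h$ satisfies $\pi_n(\ell_{\hat h})<\inf_{h\in\sH}\pi_n(\ell_h)+\eps$.

Sandri\'c and \v Sebek \cite{SS} proved \eqref{eq:goal} for such algorithms without assuming irreducibility. Their argument rests on uniform convergence of the sample error, so it cannot give a sample size of order below $\eps^{-2}$. For independent data much less is needed when $\opt$ is small or when the loss is strongly convex. In this article we determine how much of this gain survives when the chain converges only in the Wasserstein distance.

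\subsection*{Main results}
Let $\sW$ denote the $\mathrm L^1$-Wasserstein distance on $\sfZ$. The assumptions of \cite{SS} are as follows.

\begin{description}
\item[(A1)] $(\sfZ,\rho)$ is a complete separable metric space of finite diameter, equipped with its Borel $\sigma$-algebra.
\item[(A2)] $\sfY\subseteq\R$, and $\sH$ is totally bounded in a metric $\rho_\sH$.
\item[(A3)] For some $L,\bar L>0$ and all $z,z'\in\sfZ$, $h,h'\in\sH$,
\[|\ell_{h}(z)-\ell_{h'}(z')|\le L\rho(z,z')+\bar L\rho_\sH(h,h').\]
\item[(A4)] $\sfY$ is bounded and, for some $\eta\in(0,1)$ and all $z,z'\in\sfZ$,
\[\sW(\cP(z,\cdot),\cP(z',\cdot))\le(1-\eta)\rho(z,z').\]
\end{description}
For our first theorem we weaken (A4) to the following condition.
\begin{description}
\item[(A4$'$)] There are an invariant probability measure $\pi$ and a summable sequence $\{w_t\}_{t\ge0}$ of positive numbers such that $\sW(\cP^t(z,\cdot),\pi)\le w_t$ for all $z\in\sfZ$ and $t\ge0$.
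\end{description}
By the Banach fixed point theorem, (A1) and (A4) imply (A4$'$) with $w_t=(1-\eta)^t\operatorname{diam}(\sfZ)$. Condition (A4$'$) allows polynomial rates and does not require continuity of the kernel.

Let $\cN(s)$ be the least number of open $\rho_\sH$-balls of radius $s$ that cover $\sH$, and put
\[
G\df L\sum_{t\ge0}w_t,\qquad
\Psi(u)\df|u|\sum_{t\ge0}\min\{|u|,Lw_t\},\quad u\in\R .
\]
In this notation, \cite[Theorem 1.1]{SS} states that under (A1)--(A4), with a geometric sequence $\{w_t\}$, every $\eps$-ASEM algorithm satisfies \eqref{eq:goal} when
\begin{equation}\label{eq:SS}
n\ge\max\Bigl\{\frac{16G}{\eps},\ \frac{128G^2}{\eps^2}\ln\frac{\cN(\eps/(4\bar L))}{\delta}\Bigr\}.
\end{equation}

The function $\Psi$ will play the role that the square plays for independent data. It is even, and on $(0,\infty)$ it satisfies
\begin{equation}\label{eq:Psi}
\Psi(u)\le Gu,\qquad \Psi(u)/u\ \text{is non-decreasing},\qquad \Psi(u)/u^2\ \text{is non-increasing}.
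\end{equation}
By (A2) and (A3), the losses of some minimizing sequence of hypotheses converge uniformly. Fix such a limit $\ell_*$. It is non-negative and $L$-Lipschitz, and $\pi(\ell_*)=\opt$. Define
\[
f_h\df\ell_h-\ell_*,\qquad
\Gamma(\eps)\df\sup\Bigl\{\frac{\pi(\Psi(f_h))}{\cE(h)^2}\colon h\in\sH,\ \cE(h)\ge5\eps\Bigr\},
\]
with $\sup\emptyset=0$.

\begin{theorem}\label{TM1}
Assume \textup{(A1)--(A3)} and \textup{(A4$'$)}. Fix $\eps,\delta\in(0,1)$ and put $\Lambda_j\df\ln\bigl(2\cN(2^j\eps/(4\bar L))/\delta\bigr)$. Every $\eps$-ASEM algorithm satisfies \eqref{eq:goal} provided that, for some integer $J\ge0$,
\begin{equation}\label{eq:main}
n\ge C\Bigl(\Gamma(\eps)+\frac G\eps\Bigr)\Lambda_J+\frac{C}{\eps^2}\Bigl(\sum_{j=0}^{J-1}\sqrt{\Psi(2^j\eps)\Lambda_j}\Bigr)^2 .
\end{equation}
Here $C$ is a universal constant.
\end{theorem}

We have $|f_h|\le\ell_h+\ell_*$ and $|f_h-\cE(h)|\le2Lw_0$, and so $\pi(|f_h|)\le\cE(h)+2\min\{\opt,Lw_0\}$. The choice $J=0$ therefore shows, with another universal constant, that it is enough to take
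\begin{equation}\label{eq:small}
n\ge C\,\frac{G\,(\min\{\opt,Lw_0\}+\eps)}{\eps^2}\,\ln\frac{2\cN(\eps/(4\bar L))}{\delta}.
\end{equation}
Under (A4) we have $Lw_0=\eta G$, so \eqref{eq:small} replaces the factor $\eta^{-2}$ in \eqref{eq:SS} by $\eta^{-1}$. If $\opt=O(\eps)$, it also replaces $\eps^{-2}$ by $\eps^{-1}$. The latter gain holds for every summable rate, with no logarithmic loss.

The next result is a lower bound for all algorithms.

\begin{theorem}\label{TM2}
Let $\{w_t\}_{t\ge0}$ be positive, non-increasing and summable. Let $a>0$, $q\in(0,1)$, let $N\ge2$ be an integer, and put
\[
m\df q\sum_{t\ge0}(1-q)^t\min\{a,w_t\}.
\]
Fix $\eps\le m/20$ and $\delta\le1/4$. There are a space $\sfZ$ of diameter $w_0$, a class of $N$ hypotheses of diameter at most $a$, a loss with values in $[0,a]$, and $N$ chains with the following properties. Each chain satisfies \textup{(A1)--(A3)} and \textup{(A4$'$)} with $L=\bar L=1$, and has $\opt\le m$ and $\cE(h)=5\eps$ for all hypotheses but one. If an algorithm satisfies \eqref{eq:goal} for all these chains, then
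\[
n\ge\frac{m^2}{800\,q\,\eps^2}\ln\frac{N-1}{\delta}.
\]
If $w_t=(1-\eta)^t$, the chains also satisfy \textup{(A4)}.
\end{theorem}

Take $a=w_0$. Then $m/q\ge G/2$ for all small $q$, and the lower bound has order $Gm\eps^{-2}\ln(N/\delta)$. Thus \eqref{eq:small} is optimal up to a universal constant, for every such sequence $\{w_t\}$.

We next consider the entropy and Bernstein conditions
\begin{equation}\label{eq:EB}
\ln\cN(s)\le s^{-p}\quad\forall s>0,\qquad\qquad \pi(f_h^2)\le\cE(h)^\beta\quad\forall h\in\sH,
\end{equation}
where $p>0$ and $\beta\in(0,1]$. Set
\[
\vartheta(p)\df\max\{2-\beta+\beta p/2,\ p\}.
\]
We say that a family of learning problems has \emph{sample complexity of order $n_*$} if there are $c,C,\eps_0>0$ such that the following holds for all $\eps\le\eps_0$ and $\delta\le1/4$. If $n\ge Cn_*$, every $\eps$-ASEM algorithm satisfies \eqref{eq:goal} throughout the family. If $n<cn_*$, then for some $(\sfZ,\sH,\ell)$ no algorithm satisfies \eqref{eq:goal} for all chains admitted by the family.

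\begin{corollary}\label{COR}
Consider the problems satisfying \textup{(A1)--(A3)} and \eqref{eq:EB}, with $L=\bar L=1$ and $\operatorname{diam}(\sfZ)\le1$.
\begin{enumerate}
\item[(i)] Under \textup{(A4)} with $\eta\le1/2$, and for $p\ne2$, the sample complexity has order
\[
\frac{\ln(1/\eps)}{\eta}\Bigl(\eps^{-\vartheta(p)}+\eps^{\beta-2}\ln\frac1\delta\Bigr).
\]
\item[(ii)] Under \textup{(A4$'$)} with $w_t=(1+t)^{-\alpha}$, $\alpha>1$, and for $p+1/\alpha\ne2$, it has order
\[
\eps^{-\vartheta(p+1/\alpha)}+\eps^{-\vartheta(1/\alpha)}\ln\frac1\delta .
\]
\end{enumerate}
The constants depend only on $p$, $\beta$ and, in \textup{(ii)}, $\alpha$.
\end{corollary}

For independent data the corresponding bound is $\eps^{-\vartheta(p)}+\eps^{\beta-2}\ln(1/\delta)$. So Wasserstein contraction costs exactly the factor $\eta^{-1}\ln(1/\eps)$, and the polynomial rate $t^{-\alpha}$ acts as an increase of the entropy exponent by $1/\alpha$.

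For H\"older classes, which are the principal example in \cite{SS}, one can do better than the entropy suggests. Let $\gamma>0$. Denote by $\sC$ the set of functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $1$, and whose derivatives of order $\lceil\gamma\rceil-1$ are H\"older continuous with exponent $\gamma+1-\lceil\gamma\rceil$ and constant $1$.

\begin{theorem}\label{TM3}
Let $\sfX=[0,1]^d$ and $\sfY=[-1,1]$, let $\sfZ\subseteq\sfX\times\sfY$ be closed, and let $\rho$ be the Euclidean metric. Assume \textup{(A4)} and $d\ne2\gamma$.
\begin{enumerate}
\item[(i)] Let $\sH\subseteq\sC$ and let $\ell$ be Lipschitz on $\sfY^2$. Suppose that there are $h_*\in\sH$ with $\cE(h_*)=0$, $B\ge1$ and $\beta\in(0,1]$ such that
\begin{equation}\label{eq:margin}
\pi\bigl((h-h_*)^2\bigr)\le B\,\cE(h)^\beta\qquad\forall h\in\sH .
\end{equation}
Then, for $\eps,\delta\le1/4$, every $\eps$-ASEM algorithm satisfies \eqref{eq:goal} when
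\begin{equation}\label{eq:Hup}
n\ge\frac C\eta\Bigl(\eps^{-\vartheta(d/\gamma)}+\eps^{\beta-2}\ln\frac1\eps\,\ln\frac1\delta\Bigr),
\end{equation}
where $C$ depends only on $d,\gamma,\beta,B$ and $\mathrm{Lip}(\ell)$.
\item[(ii)] Let $\sfZ=\sfX\times\sfY$, $\sH=\sC$, $\ell(y,y')=(y-y')^2$ and $\eta\le1/2$. The family of all chains satisfying \textup{(A4)} has sample complexity of order
\begin{equation}\label{eq:Hexact}
\frac1\eta\Bigl(\eps^{-\max\{1+d/(2\gamma),\,d/\gamma\}}+\frac1\eps\,\ln\frac1\eps\,\ln\frac1\delta\Bigr),
\end{equation}
with constants depending only on $d$ and $\gamma$.
\end{enumerate}
\end{theorem}

In (ii) the measure $\pi$ may be singular, the regression function need not be smooth, and the residuals need not be martingale differences. For Lipschitz hypotheses on $[0,1]$ and fixed $\delta$, the sample size in \cite{SS} has order $\eta^{-2}\eps^{-4}$, or $\eta^{-2}\eps^{-3}$ if the sharp entropy estimate is inserted in \eqref{eq:SS}. The true order is $\eta^{-1}\eps^{-3/2}$.

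We do not determine the logarithmic factors at the critical exponents excluded above. We also note that the lower bounds concern the classes of chains defined by (A4) and (A4$'$). They exploit the fact that convergence is measured in $\sW$, and not a failure of irreducibility as such.

\subsection{Literature review}
The closest work is \cite{SS}, which adapts the Poisson equation method of Glynn and Ormoneit \cite{GO}. Hoeffding inequalities under summability conditions such as (A4$'$) were obtained afterwards in \cite{SS2} and \cite{CGSS}, and the latter paper applies them to empirical risk minimization. For contractive iterated random functions, Sandri\'c \cite{S} gives bounds in terms of global Rademacher complexities, with a confidence term that requires a sample size of order $\eta^{-2}\eps^{-2}\ln(1/\delta)$. None of these results goes below the order $\eps^{-2}$.

Fast rates under related conditions have been obtained by separating the observations in time. For stationary geometrically $\mathcal C$-mixing processes, the inequalities in \cite{HS,HFSS} have effective sample size $n/\ln^2n$. Blanchard and Zadorozhnyi \cite{BZ} obtain $n/\ln n$ for geometric rates and a power of $n$ smaller than one for polynomial rates, and they ask whether this scaling can be improved. For a finite class, $\beta=1$, fixed $\delta$ and the rate $t^{-\alpha}$, their inequality leads to the sample size $\eps^{-1-1/\alpha}$. Theorems \ref{TM1} and \ref{TM2} show that the correct order is $\eps^{-1-1/(2\alpha)}$, and that $\eps^{-1}$ suffices when $\opt=0$. The upper bound in Corollary \ref{COR}(i) is the one suggested by the effective sample size $n/\ln n$. What we add in the geometric case is that this logarithm is necessary there, that it is absent from \eqref{eq:small}, and that for H\"older classes it affects only the confidence term.

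Other recent results use different hypotheses. The Bernstein inequalities in \cite{HL} and \cite{KBVR} assume an iterated Poincar\'e inequality and an $\mathrm L^2(\pi)$ spectral gap, respectively. The square loss bounds in \cite{ZTPM} assume $\beta$-mixing, which (A4) does not imply. Regression with an exponentially $\tau$-mixing design is studied in \cite{HLMH}.

Our proofs use several known ideas. The martingale in Lemma \ref{LB} goes back to Donsker and Varadhan \cite{DV}. Controlling a random variance term by a second concentration bound is also the strategy of \cite{KBVR}. Variance bounds that combine the marginal law with dependence coefficients, as $\pi(\Psi(f))$ does, appear in \cite{DD,Rio}, and \eqref{eq:hoef} is a form of Rio's Hoeffding inequality \cite{Rio}. The coupling with independent blocks is in the spirit of \cite{DP}. For localization we follow \cite{MN} and use offset processes as in \cite{LRS}. The exponents for independent data, and their change at $p=2$, are discussed in \cite{MN,RST}. The first lower bound in the proof of Theorem \ref{TM3}(ii) is the classical one \cite{T}, applied to a lazy chain.

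\section{Proof of the main results}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the parameters allowed in the statement being proved. Auxiliary lemmas and quoted results are collected in Section \ref{APP}.

\subsection*{Proof of Theorem \ref{TM1}}
We begin with a deviation inequality.

\begin{lemma}\label{LB}
Assume \textup{(A1)} and \textup{(A4$'$)}. Let $f$ be $L$-Lipschitz with $\sup f-\inf f\le r$, where $r>0$, and put $v\df\pi(\Psi(f-\pi(f)))$. For all $\mu$, $n\ge1$ and $x>0$,
\begin{align}
\Prob_\mu\bigl((\pi-\pi_n)(f)\ge x\bigr)&\le3\exp\Bigl(-\frac{nx^2}{96v+24Gx}\Bigr),\label{eq:bern}\\
\Prob_\mu\bigl((\pi-\pi_n)(f)\ge x\bigr)&\le3\exp\Bigl(-\frac{nx^2}{120\Psi(r)}\Bigr).\label{eq:hoef}
\end{align}
\end{lemma}

\begin{proof}
Write $S(\phi)\df\sum_{i=0}^{n-1}\phi(Z_i)$.

\emph{Step 1.} Suppose that $\phi=g-\cP g$ with $|g|\le A$, and let $0\le\lambda\le1/(2A)$. The function $V\df1+\lambda g$ takes values in $[1/2,3/2]$. By the Markov property,
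\[
\prod_{i=0}^{n-1}\frac{V(Z_{i+1})}{\cP V(Z_i)}=\frac{V(Z_n)}{V(Z_0)}\exp S\Bigl(\ln\frac{V}{\cP V}\Bigr)
\]
has mean one. Moreover,
\[
\ln\frac V{\cP V}\ge1-\frac{\cP V}{V}=\frac{\lambda\phi}{V}=\lambda\phi-\frac{\lambda^2\phi g}{V}\ge\lambda\phi-2\lambda^2|\phi g| .
\]
Hence
\begin{equation}\label{eq:mart}
\Ex_\mu\exp\bigl(\lambda S(\phi)-2\lambda^2S(|\phi g|)\bigr)\le3 .
\end{equation}
If, in addition, $\phi=F-\pi(F)$ with $F\ge0$, and $\lambda\le1/(4A)$, then $2\lambda^2|\phi g|\le\lambda(F+\pi(F))/2$. With $s=\lambda/2$ we obtain
\begin{equation}\label{eq:mult}
\Ex_\mu\E^{sS(F)}\le3\E^{3sn\pi(F)},\qquad0\le s\le1/(8A).
\end{equation}

\emph{Step 2.} Now let $\phi\df\pi(f)-f$, $c_t\df\min\{r,Lw_t\}$ and $K\df\sum_tc_t$. If $\psi\colon\R\to\R$ is $1$-Lipschitz, then $\psi(\phi)$ is $L$-Lipschitz and has oscillation at most $r$. So (A4$'$) gives
\begin{equation}\label{eq:decay}
\bigl|\cP^t(\psi(\phi))-\pi(\psi(\phi))\bigr|\le c_t .
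\end{equation}
In particular $|\cP^t\phi|\le c_t$, and $g\df\sum_t\cP^t\phi$ satisfies $g-\cP g=\phi$ and $|g|\le K$.

The function $|\phi g|$ need not be Lipschitz. We dominate it by a function to which \eqref{eq:mult} applies. Let
\[
H_t(u)\df\sup_{|y|\le c_t}(uy-y^2/2).
\]
This function is convex and $c_t$-Lipschitz, it equals $u^2/2$ for $|u|\le c_t$, and $0\le H_t(u)\le|u|\min\{|u|,c_t\}$. By its definition and Jensen's inequality,
\[
|\phi\,\cP^t\phi|\le H_t(\phi)+\tfrac12(\cP^t\phi)^2=H_t(\phi)+H_t(\cP^t\phi)\le H_t(\phi)+\cP^t(H_t(\phi)).
\]
Therefore
\[
|\phi g|\le F\df\sum_{t\ge0}\bigl(H_t(\phi)+\cP^t(H_t(\phi))\bigr),\qquad\pi(F)\le2v .
\]
Apply \eqref{eq:decay} with $\psi=H_t/c_t$, and use that $\cP$ does not increase the supremum norm. This gives $|\cP^iF-\pi(F)|\le2Kc_i$ for all $i\ge0$. Thus $g_F\df\sum_i(\cP^iF-\pi(F))$ solves $g_F-\cP g_F=F-\pi(F)$, and \eqref{eq:mult} holds with $A=2K^2$.

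\emph{Step 3.} For $0\le\lambda\le1/(12K)$, the Cauchy--Schwarz inequality, \eqref{eq:mart} and \eqref{eq:mult} yield
\[
\Ex_\mu\E^{\lambda S(\phi)}\le\bigl(\Ex_\mu\E^{2\lambda S(\phi)-8\lambda^2S(F)}\bigr)^{1/2}\bigl(\Ex_\mu\E^{8\lambda^2S(F)}\bigr)^{1/2}\le3\E^{24\lambda^2nv}.
\]
Markov's inequality with $\lambda=x/(48v+12Kx)$ bounds the probability in the lemma by $3\exp(-nx^2/(96v+24Kx))$. Since $K\le G$, this proves \eqref{eq:bern}. For \eqref{eq:hoef} we may assume $x\le r$, as the event is otherwise empty. Then $Kx\le Kr=\Psi(r)$ and $v\le\Psi(r)$.
\end{proof}

We turn to the theorem. Let $\mathscr B\df\{h\in\sH\colon\cE(h)\ge5\eps\}$ and $N_j\df\cN(2^j\eps/(4\bar L))$. For $j=0,\dots,J$, use (A3) to partition $\mathscr B$ into at most $N_j$ cells, such that losses from one cell differ by at most $2^{j-1}\eps$ in the supremum norm. In each cell choose a representative whose excess error is at most twice the infimum of $\cE$ over that cell. For $h\in\mathscr B$, let $h_j$ be the representative of its cell at level $j$.

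Let $h'$ be a representative at level $J$. The function $f=f_{h'}/2$ is $L$-Lipschitz, and $|f-\pi(f)|\le\max\{|f_{h'}|,\cE(h')\}$. So $v\le\pi(\Psi(f_{h'}))+G\cE(h')$, and \eqref{eq:bern} with $x=\cE(h')/8$ gives
\[
\Prob_\mu\bigl((\pi-\pi_n)(f_{h'})\ge\cE(h')/4\bigr)\le3\exp\Bigl(-\frac{cn}{\Gamma(\eps)+G/\eps}\Bigr).
\]
By \eqref{eq:main} and a union bound, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:top}
(\pi-\pi_n)(f_{h_J})\le\cE(h_J)/4\le\cE(h)/2\qquad\forall h\in\mathscr B .
\end{equation}

For $j<J$ there are at most $N_j^2$ functions of the form $(\ell_{h_j}-\ell_{h_{j+1}})/3$. Each is $L$-Lipschitz with oscillation at most $2^j\eps$. Put $y_j\df\ln(6N_j^22^{J-j}/\delta)$, so that $y_j\le2\Lambda_j+2(J-j)$. By \eqref{eq:hoef} and a union bound, with probability at least $1-\delta/2$, all $h\in\mathscr B$ satisfy
\begin{equation}\label{eq:links}
(\pi-\pi_n)(\ell_{h_0}-\ell_{h_J})\le3\sum_{j<J}\sqrt{\frac{120\Psi(2^j\eps)y_j}{n}}\le\frac{C}{\sqrt n}\sum_{j<J}\sqrt{\Psi(2^j\eps)\Lambda_j}\le\frac\eps2 .
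\end{equation}
The second inequality uses $\Lambda_{J-1}\ge\ln2$ and $\Psi(2^j\eps)\le2^{j-J+1}\Psi(2^{J-1}\eps)$, which follows from \eqref{eq:Psi}. The third uses \eqref{eq:main}.

Finally, $(\pi-\pi_n)(\ell_h-\ell_{h_0})\le\eps$ always. On the intersection of the events \eqref{eq:top} and \eqref{eq:links} we thus have
\[
\pi_n(f_h)\ge\cE(h)/2-3\eps/2\ge\eps\qquad\forall h\in\mathscr B .
\]
Since $\inf_h\pi_n(\ell_h)\le\pi_n(\ell_*)$, the output $\hat h$ of an $\eps$-ASEM algorithm satisfies $\pi_n(f_{\hat h})<\eps$. Hence $\hat h\notin\mathscr B$. \qed

\subsection*{Proof of Theorem \ref{TM2}}
We construct chains that keep repeating their last independent observation on a shrinking scale. Put $v_t\df\min\{a,w_t\}$ and $\zeta\df10\eps/m\le1/2$. Let $\sfY=[0,a]$, and let $\sfZ$ consist of a point $z_\infty=(x_\infty,0)$ and the points
\[
z=\bigl((t,\xi),\,v_t\sigma\bigr),\qquad t=0,1,\dots,\quad\xi\in\{0,1\}^N,\quad\sigma\in\{0,1\}.
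\]
We call $t$ the age of $z$. Set $\omega(z)\df w_t$, $\omega(z_\infty)\df0$, and $\rho(z,z')\df\max\{\omega(z),\omega(z')\}$ for $z\ne z'$. This is a compact metric space of diameter $w_0$.

For $i=1,\dots,N$ let $h_i(t,\xi)\df v_t\xi_i$ and $h_i(x_\infty)\df0$. Use the loss $|y-y'|$ and the supremum metric on $\sH$. Then $\ell_{h_i}(z)=v_t\one_{\{\xi_i\ne\sigma\}}$ lies in $[0,\omega(z)]$, so (A3) holds with $L=\bar L=1$.

Let $\nu_i$ be the law of $(\xi,\sigma)$ under which $\xi$ is uniform and, given $\xi$, we have $\sigma=\xi_i$ with probability $(1+\zeta)/2$. The $i$-th chain moves as follows. With probability $q$ it is refreshed: the age is set to $0$ and $(\xi,\sigma)$ is drawn from $\nu_i$. Otherwise the age increases by one and $(\xi,\sigma)$ is kept, while $z_\infty$ stays fixed. An invariant measure is obtained by taking the age equal to $t$ with probability $q(1-q)^t$, independently of $(\xi,\sigma)\sim\nu_i$.

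Run two copies with the same randomness. After $t$ steps they either coincide or both have $\omega\le w_t$, which proves (A4$'$). If $w_t=(1-\eta)^t$, one step multiplies their distance by at most $1-\eta$, which proves (A4).

For the $i$-th chain, $h_i$ has error $m(1-\zeta)/2$ and every other hypothesis has error $m/2$. The difference is $5\eps$. So \eqref{eq:goal} forces the algorithm to return $h_i$ with probability at least $1-\delta$. Start all chains at $z_\infty$. The path is a function of the refresh times, whose law does not depend on $i$, and of the pairs drawn at these times. The Kullback--Leibler divergence between two path laws is therefore at most
\[
nq\,\mathrm{KL}(\nu_i\,\|\,\nu_j)=\frac{nq\zeta}{2}\ln\frac{1+\zeta}{1-\zeta}\le2nq\zeta^2=\frac{200nq\eps^2}{m^2}.
\]
Lemma \ref{LT} completes the proof. \qed

\subsection*{Proof of Corollary \ref{COR}}
In case (i) put $w_t=(1-\eta)^t$. Let $k(s)\df\#\{t\ge0\colon w_t\ge s\}$. For $0<s\le1/2$ we have $k(s)\asymp\eta^{-1}\ln(1/s)$ in case (i) and $k(s)\asymp s^{-1/\alpha}$ in case (ii). In both cases $\Psi(s)\asymp s^2k(s)$ and $G\le Ck(s)$. Put $r\df\eps^{\beta/2}$, and let $\eps$ be so small that $60\eps\le r\le1/2$. Each of the two asserted orders is comparable to
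\begin{equation}\label{eq:two}
\max_{a\in\{60\eps,\,r\}}\frac{a^2k(a)}{\eps^2}\Bigl(a^{-p}+\ln\frac1\delta\Bigr).
\end{equation}

For the upper bound, comparing the series term by term gives $\pi(\Psi(f))\le\Psi(\pi(f^2)^{1/2})$. By \eqref{eq:Psi} and \eqref{eq:EB}, $\Gamma(\eps)\le\Psi(r)/\eps^2$. Since $r^2\ge\eps$, also $G/\eps\le C\Psi(r)/\eps^2$. Choose $J$ with $r\le2^J\eps<2r$, and note that $\Lambda_j\le C((2^j\eps)^{-p}+\ln(1/\delta))$. We have $\sum_{j<J}\Psi(2^j\eps)^{1/2}\le C\Psi(r)^{1/2}$. The terms $(\Psi(2^j\eps)(2^j\eps)^{-p})^{1/2}$, $j<J$, are comparable to those of a geometric sequence, whose ratio differs from $1$ by the restriction on $p$. Their sum is thus comparable to the larger of its two end terms. So the right-hand side of \eqref{eq:main} is at most a constant times \eqref{eq:two}.

For the lower bound, apply Theorem \ref{TM2} with $a\in\{60\eps,r\}$, $q=1/(2k(a))$ and $N=\lfloor\exp(a^{-p})\rfloor$. Then $m\ge a(1-\E^{-1/2})\ge a/3\ge20\eps$. The entropy condition holds because $\cN(s)=1$ for $s>a$ and $\cN(s)\le N$ otherwise. The Bernstein condition holds because either $f_h=0$, or $f_h^2\le a^2\le\eps^\beta\le\cE(h)^\beta$. The resulting lower bound is at least a constant times the corresponding term in \eqref{eq:two}. \qed

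\subsection*{Proof of Theorem \ref{TM3}(i)}
We couple the data with independent blocks of logarithmic length. Treating each block as one observation would lose a logarithm. We avoid this loss by showing that a block visits a typical small cube only a bounded number of times.

All suprema below may be taken over countable sets, since $\sC$ is separable in the supremum norm. Put $u_h\df h-h_*$ and $f_h\df\ell_h-\ell_{h_*}$. Then
\begin{equation}\label{eq:reg}
|f_h-f_{h'}|\le C|u_h-u_{h'}|,\qquad|f_h(z)-f_h(z')|\le C\rho(z,z')^{\gamma\wedge1}.
\end{equation}
Let $\lambda\df\eps^{1-\beta}/(2B)$. For a probability measure $\nu$ on $\sfZ$, define
\[
\Xi(\nu)\df\sup_{h\in\sH}\frac{(\pi-\nu)(f_h)}{\eps+\lambda\pi(u_h^2)} .
\]
This functional is non-negative and convex. By \eqref{eq:margin}, $\lambda\pi(u_h^2)\le(\cE(h)+\eps)/2$. If $\Xi(\pi_n)\le1$, the output $\hat h$ therefore satisfies $\cE(\hat h)<2\eps+(\cE(\hat h)+\eps)/2$, that is, $\cE(\hat h)<5\eps$. It remains to prove that $\Prob_\mu(\Xi(\pi_n)>1)\le\delta$.

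Set
\[
\tau\df\lceil1/\eta\rceil,\quad k\df\lceil C_0\ln(1/\eps)\rceil,\quad b\df\lceil\eps^{-\beta/(2\gamma)}\rceil^{-1},\quad M\df b^{-d},\quad\varsigma\df\max\{2,d/\gamma\}.
\]
The constant $C_0$ is fixed in Step 4 and depends only on $d,\gamma$ and $\mathrm{Lip}(\ell)$. Since $\beta>0$, we have $kb^{1/\varsigma}\le C$. The kernel $\mathcal R\df\cP^\tau$ contracts $\sW$ by the factor $\E^{-1}$. Let $m$ be the largest integer with $(2m+1)k\tau\le n$, and put $\bar n\df mk$. By \eqref{eq:Hup} we may assume $n\ge6k\tau$, and then $\bar n\ge n\eta/8$.

Let $(\tilde Z_{j,0},\dots,\tilde Z_{j,k-1})$, $j=1,\dots,m$, be independent stationary paths of $\mathcal R$. Let $\tilde X_{j,i}$ be the input component of $\tilde Z_{j,i}$, and let $\tilde\pi$ be the empirical measure of all $\bar n$ points.

\smallskip
\emph{Step 1: visits to small cubes.} Partition $\sfX$ into $M$ cubes $Q$ of side $b$. We identify a subset of $\sfX$ with its preimage in $\sfZ$. Let
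\[
\kappa_Q\df\sup_{z\in\sfZ}\sum_{i=0}^{k-1}\mathcal R^i(z,Q).
\]
Denote by $Q^s$ the $s$-neighbourhood of $Q$. Testing against $(1-\operatorname{dist}(x,Q)/s)_+$ gives
\[
\mathcal R^i(z,Q)\le\pi(Q^s)+C\E^{-i}/s .
\]
A point belongs to at most $(3+2s/b)^d$ of the sets $Q^s$. Thus, for $s\le1$,
\[
\frac1M\sum_Q\pi(Q^s)^\varsigma\le\frac1M\sum_Q\pi(Q^s)\le(3b+2s)^d\le C(b+s).
\]
Take $s=\E^{-i/2}$ for the $i$-th term. Minkowski's inequality yields
\begin{equation}\label{eq:kappa}
\Bigl(\frac1M\sum_Q\kappa_Q^\varsigma\Bigr)^{1/\varsigma}\le C\sum_{i=0}^{k-1}\bigl(b^{1/\varsigma}+\E^{-i/(2\varsigma)}\bigr)\le C .
\end{equation}

For a fixed cube $Q$, number the visits within each block backwards in time:
\[
V_{j,i}\df\one_Q(\tilde X_{j,i})\sum_{l=i}^{k-1}\one_Q(\tilde X_{j,l}).
\]
These counts involve only the present and the future, and $V_{j,i}^2\le2\one_Q(\tilde X_{j,i})\sum_{l\ge i}V_{j,l}$. The Markov property therefore gives
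\begin{equation}\label{eq:visits}
\Ex[V_{j,i}\mid\tilde Z_{j,i}]\le\kappa_Q\one_Q(\tilde X_{j,i}),\qquad
\Ex[V_{j,i}^2\mid\tilde Z_{j,i}]\le2\kappa_Q^2\one_Q(\tilde X_{j,i}).
\end{equation}

\smallskip
\emph{Step 2: the mean of $\Xi(\tilde\pi)$.} Put $\lambda'\df\lambda/40$ and
\[
\Phi\df\sup_{h\in\sH}\bigl((\pi-\tilde\pi)(f_h)-\lambda'\pi(u_h^2)\bigr)\ge0 .
\]
Then $\Xi(\tilde\pi)\le1/40+\Phi/\eps$. For a cube $Q$, let $\nu_Q$ be $\bar n$ times the restriction to $Q$ of the input marginal of $\pi$, and let $S_j(h)\df\sum_i(f_h\one_Q)(\tilde Z_{j,i})$. We have $\bar n\Phi\le\sum_Q\Phi_Q$, where
\[
\Phi_Q\df\sup_{h\in\sH}\Bigl(\sum_{j}\bigl(\Ex S_j(h)-S_j(h)\bigr)-\lambda'\nu_Q(u_h^2)\Bigr).
\]
Let $g_j$ and $g_{j,i}$ be independent standard normal variables, independent of the blocks. Symmetrize with an independent copy of the blocks, giving half of the term $\lambda'\nu_Q(u_h^2)$ to each copy. Then replace the random signs by $g_j/\Ex|g_j|$, using Jensen's inequality. This gives
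\[
\Ex\Phi_Q\le\Ex\sup_{h\in\sH}\Bigl(C\sum_jg_jS_j(h)-\lambda'\nu_Q(u_h^2)\Bigr).
\]
The non-zero values of $V_{j,i}$ within a block are distinct integers, and $\sum_{l\ge1}l^{-2}<2$. By \eqref{eq:reg} and the Cauchy--Schwarz inequality,
\[
\bigl(S_j(h)-S_j(h')\bigr)^2\le C\sum_iV_{j,i}^2\,(u_h-u_{h'})^2(\tilde X_{j,i}).
\]
Define $\bG(u)\df\sum_{j,i}g_{j,i}V_{j,i}\,u(\tilde X_{j,i})$. The Gaussian comparison (F1), applied conditionally on the blocks, shows that
\[
\Ex\Phi_Q\le\Ex\sup_{u\in2\sC}\bigl(C\bG(u)-\lambda'\nu_Q(u^2)\bigr).
\]
By \eqref{eq:visits}, Lemma \ref{LC} applies to $C\bG$ with $\nu=\nu_Q$ and with $\kappa$ a constant multiple of $\kappa_Q$. We sum over $Q$ and use H\"older's inequality, \eqref{eq:kappa} and $\sum_Q\nu_Q(Q)=\bar n$ to obtain
\[
\Ex\Phi\le C\Bigl(\frac{M}{\lambda\bar n}+b^\gamma\Bigl(\frac M{\bar n}\Bigr)^{1/2}+b^\gamma\Bigl(\frac M{\bar n}\Bigr)^{1/\varsigma}\Bigr).
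\]
Write $y\df\eps^{-(2-\beta+\beta d/(2\gamma))}/\bar n$. The first two terms are at most $C\eps y$ and $C\eps\sqrt y$. The third equals the second if $d<2\gamma$, and equals $\bar n^{-\gamma/d}$ if $d>2\gamma$. If the constant in \eqref{eq:Hup} is large enough, it follows that $\Ex\Phi\le\eps/40$, and so $\Ex\,\Xi(\tilde\pi)\le1/20$.

\smallskip
\emph{Step 3: concentration.} The variable $m\Xi(\tilde\pi)$ is the supremum over $h$ of the sum of the $m$ centred i.i.d.\ variables
\[
\frac{\pi(f_h)-k^{-1}\sum_if_h(\tilde Z_{j,i})}{\eps+\lambda\pi(u_h^2)},\qquad j=1,\dots,m .
\]
They are bounded by $C/\eps$. Their variances are at most $C\pi(u_h^2)/(\eps+\lambda\pi(u_h^2))^2\le C/(\lambda\eps)$. For $\theta\df c\lambda\eps$ with $c$ small enough, (F2) gives
\begin{equation}\label{eq:mgf}
\ln\Ex\,\E^{\theta m\Xi(\tilde\pi)}\le\frac{\theta m}{20}+\frac{C\theta^2m}{\lambda\eps}\le\frac{\theta m}{10}.
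\end{equation}

\smallskip
\emph{Step 4: coupling.} Fix integers $0\le l<\tau$ and $e\in\{0,1\}$. The sequence $\xi_i\df Z_{l+\tau(ek+i)}$ is a Markov chain with kernel $\mathcal R$. Let $\nu_{l,e}$ be the empirical measure of the points $\xi_{(2j-1)k+i}$, where $1\le j\le m$ and $0\le i<k$.

Choose optimal couplings of $\mathcal R(z,\cdot)$ and $\mathcal R(z',\cdot)$ measurably in $(z,z')$, as we may by \cite[Corollary 5.22]{V}. At time $(2j-2)k$ start a new copy of the chain from $\pi$, independently of everything so far. Run it jointly with $\xi$ for $2k$ steps, using these couplings, and let $\tilde Z_{j,i}$ be its state after $k+i$ steps. Conditionally on the history before its start, each copy is a stationary chain. So these blocks have the joint law used in Steps 1--3. The variables
\[
\Delta_j\df\frac1k\sum_{i=0}^{k-1}\rho\bigl(\xi_{(2j-1)k+i},\tilde Z_{j,i}\bigr)^{\gamma\wedge1}
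\]
are bounded by $C$. By contraction and Jensen's inequality, their conditional means given that history are at most $C\E^{-k(\gamma\wedge1)}$. By \eqref{eq:reg},
\[
m\Xi(\nu_{l,e})\le m\Xi(\tilde\pi)+\frac C\eps\sum_j\Delta_j .
\]
Decrease the constant $c$ in $\theta$, if necessary, so that $C\theta\Delta_j/\eps\le1$. Since $\E^x\le1+2x$ on $[0,1]$, successive conditioning gives
\[
\Ex\exp\Bigl(\frac{C\theta}{\eps}\sum_j\Delta_j\Bigr)\le\exp\bigl(C\theta m\,\E^{-k(\gamma\wedge1)}/\eps\bigr)\le\E^{\theta m/10},
\]
where $C_0$ is chosen so that the last inequality holds. With \eqref{eq:mgf} and the Cauchy--Schwarz inequality, we get $\Ex_\mu\exp(\theta m\Xi(\nu_{l,e})/2)\le\E^{\theta m/10}$.

By convexity, the same bound holds for the average $\bar\nu$ of the $2\tau$ measures $\nu_{l,e}$. Since $\theta m\ge c\eps^{2-\beta}n\eta/\ln(1/\eps)$, Markov's inequality and \eqref{eq:Hup} give
\[
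\Prob_\mu\bigl(\Xi(\bar\nu)>1/2\bigr)\le\E^{-\theta m/10}\le\delta .
\]
Finally, $\bar\nu$ is the empirical measure of the points $Z_i$ with $k\tau\le i<(2m+1)k\tau$. It omits fewer than $3k\tau$ of the $n$ observations. Hence $\Xi(\pi_n)\le\Xi(\bar\nu)+Ck\tau/(n\eps)\le\Xi(\bar\nu)+1/2$, again by \eqref{eq:Hup}. \qed

\subsection*{Proof of Theorem \ref{TM3}(ii)}
The class $\sC$ is convex and compact in the supremum norm. So a minimizer $h_*$ exists, and the first-order optimality condition gives \eqref{eq:margin} with $B=\beta=1$, for every $\pi$. The upper bound now follows from (i).

For the lower bound, let $\eps$ be small. Suppose that an algorithm with output $\hat h$ satisfies \eqref{eq:goal} for all chains obeying (A4). We start every chain at the origin and prove three inequalities, which together give \eqref{eq:Hexact}. We use the fact that, for $a\le1/2$, the divergence between two random signs with means $a$ and $-a$ is $a\ln\frac{1+a}{1-a}\le4a^2$.

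The first two inequalities use the lazy kernels $\cP(z,\cdot)=(1-\eta)\delta_z+\eta\pi$, which satisfy (A4) and have invariant measure $\pi$. Let $x_1,\dots,x_M$ be the centres of a partition of $\sfX$ into cubes of side $b$. Place a rescaled copy of a fixed smooth bump in each cube. This shows that for $a\le c_0b^\gamma$, where $c_0=c_0(d,\gamma)$, and every $\sigma\in\{-1,1\}^M$, there is $h_\sigma\in\sC$ with $h_\sigma(x_j)=a\sigma_j$ for all $j$. Given a small $a$, we take $1/b=\lfloor(c_0/a)^{1/\gamma}\rfloor$, so that $M\asymp a^{-d/\gamma}$.

\smallskip
\emph{Step 1: $n\ge c\eta^{-1}\eps^{-1-d/(2\gamma)}$.} Let $a^2=40\eps$. Under $\pi_\sigma$, let the input be uniform on the centres, and let the output at $x_j$ be a sign with mean $a\sigma_j$. Then $\cE(h)=M^{-1}\sum_j(h(x_j)-a\sigma_j)^2$. For the vectors $\sigma$ provided by (F3), the functions $h_\sigma$ are at squared $\mathrm L^2$-distance at least $a^2/2=20\eps$ from each other. The corresponding events $\{\cE(\hat h)<5\eps\}$ are therefore disjoint. The divergence between two path laws is at most $4n\eta a^2$. Lemma \ref{LT} gives $n\eta a^2\ge cM$.

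\smallskip
\emph{Step 2: $n\ge c\eta^{-1}\eps^{-d/\gamma}$ if $d>2\gamma$.} Let $a=10\eps$, and let $\pi_\sigma$ be uniform on the points $(x_j,\sigma_j)$. Put $\Sigma\df\sum_j\sigma_j\hat h(x_j)$. The error of $\hat h$ is at least $1-2\Sigma/M$, while $\opt\le(1-a)^2\le1-a$. So $\cE(\hat h)<5\eps$ implies $\Sigma>aM/4$. If $\sigma$ is drawn uniformly at random, it follows that $\Ex|\Sigma|\ge3aM/16$.

Let $I$ be the set of indices of the centres visited by the path. It is independent of $\sigma$, and $\Ex|I|\le n\eta$. Given the path, the signs $\sigma_j$ with $j\notin I$ are independent and symmetric, so they contribute at most $\sqrt M$ to $\Ex|\Sigma|$. For the others, condition on $I\ne\emptyset$. Apply Lemma \ref{LC} with $Q=\sfX$, $\kappa=1$, $\lambda=|I|^{-1/2}$, $\nu=\sum_{j\in I}\delta_{x_j}$ and $\bG=\sum_{j\in I}\sigma_j\delta_{x_j}$. Since $\sC$ is symmetric and $\nu(h^2)\le|I|$, this gives
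\[
\Ex\Bigl[\sup_{h\in\sC}\Bigl|\sum_{j\in I}\sigma_jh(x_j)\Bigr|\,\Big|\,I\Bigr]\le C|I|^{1-\gamma/d}.
\]
By Jensen's inequality,
\[
cM^{1-\gamma/d}\le3aM/16\le C(n\eta)^{1-\gamma/d}+\sqrt M .
\]
As $1-\gamma/d>1/2$, we conclude that $n\eta\ge cM$ for small $\eps$.

\smallskip
\emph{Step 3: $n\ge c\eta^{-1}\eps^{-1}\ln(1/\eps)\ln(1/\delta)$.} Let $a^2=10\eps$, and write $x^{(1)}$ for the first coordinate of $x$. Fix a smooth odd function $\varphi$ on $\R$ that equals $1$ on $[1,\infty)$. There is $c_1>0$ such that the two functions
\[
h_\sigma(x)\df\sigma a\,\varphi\bigl((x^{(1)}-\tfrac12)/r\bigr),\qquad\sigma\in\{-1,1\},
\]
belong to $\sC$ whenever $r\le1$ and $a\le c_1r^\gamma$. Take $r=\frac32\,4^{-k}$ with the largest admissible integer $k$. Then $k\asymp\ln(1/\eps)$. Define
\[
U(x,y)\df y\,(x^{(1)}-\tfrac12),\qquad T(u)\df\tfrac14\operatorname{sgn}(u)(|u|-r)_+,\qquad u_j\df\tfrac12(4^{-j}-4^{-k})_+ .
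\]
Then $T(u_j)=u_{j+1}$ for all $j\ge0$. Also, $u_j\ge r$ for $j<k$, and $u_j=0$ for $j\ge k$.

The chain with parameter $\sigma$ stays at its current state $z$ with probability $1-2\eta$. Otherwise it moves to
\[
\bigl((\tfrac12+Y'U',0,\dots,0),\,Y'\bigr).
\]
Here $Y'$ is a symmetric random sign, independent of $U'$. With probability $1-1/k$ we take $U'=T(U(z))$. With probability $1/k$ we take $U'=S'u_0$, where $S'$ is a new random sign with mean $\sigma a$. The function $U$ is $2$-Lipschitz on $\sfZ$, and $T$ is $\frac14$-Lipschitz. Two copies driven by the same randomness therefore at least halve their distance whenever they move, which proves (A4).

The value of $U$ at the new state is $U'$. Hence the invariant measure is the law of $(X,Y)$, where
\[
X=(\tfrac12+YSu_A,0,\dots,0).
\]
Here $Y$, $S$ and $A$ are independent, $Y$ is a symmetric sign, $S$ is a sign with mean $\sigma a$, and $\Prob(A=j)=k^{-1}(1-1/k)^j$ for $j\ge0$. The sign $YS$ is symmetric and independent of $(S,A)$, so the law of $X$ does not depend on $\sigma$. Writing $Y=S\cdot(YS)$, we find that
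\[
\Ex[Y\mid X]=\sigma a\operatorname{sgn}(X^{(1)}-\tfrac12)=h_\sigma(X).
\]
Consequently $\cE(h)=\Ex[(h-h_\sigma)^2(X)]$. Moreover,
\[
\Ex[(h_1-h_{-1})^2(X)]=4a^2\,\Prob(A<k)\ge4a^2(1-\E^{-1})\ge20\eps .
\]
So the events $\{\cE(\hat h)<5\eps\}$ for $\sigma=1$ and $\sigma=-1$ are disjoint. The path depends on $\sigma$ only through the signs $S'$ that are used, and their expected number is at most $2n\eta/k$. The divergence between the two path laws is thus at most $8n\eta a^2/k$. Lemma \ref{LT} gives $n\ge ck\ln(1/\delta)/(\eta\eps)$. \qed

\section{Appendix}\label{APP}

The proofs above use three published results.
\begin{description}
\item[(F1)] (Sudakov--Fernique inequality, \cite[Theorem 2.2.3]{AT}.) Let $\{A_h\}$ and $\{A'_h\}$ be almost surely bounded Gaussian processes on a countable set. If $\Ex A_h=\Ex A'_h$ and $\Ex(A_h-A_{h'})^2\le\Ex(A'_h-A'_{h'})^2$ for all $h,h'$, then $\Ex\sup_hA_h\le\Ex\sup_hA'_h$.
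\item[(F2)] (Bousquet's inequality, \cite[Theorem 12.5]{BLM}.) Let $\{\zeta_{j,h}\}_h$, $j=1,\dots,m$, be i.i.d.\ centred processes on a countable set, with $|\zeta_{j,h}|\le K$ and $\Ex\zeta_{j,h}^2\le v$. Put $W=\sup_h\sum_j\zeta_{j,h}$. Then $\ln\Ex\,\E^{\theta(W-\Ex W)}\le\theta^2(mv+2K\Ex W)$ for $0\le\theta\le1/K$.
\item[(F3)] (Varshamov--Gilbert bound, \cite[Lemma 2.9]{T}.) For $M\ge8$ there are at least $2^{M/8}+1$ vectors in $\{-1,1\}^M$, any two of which differ in at least $M/8$ coordinates.
\end{description}

The following two lemmas are versions of Fano's inequality and of the usual multiscale estimate for H\"older balls. We include proofs of the forms we need.

\begin{lemma}\label{LT}
Let $\Prob_0,\dots,\Prob_K$, $K\ge1$, be probability measures, and let $A_0,\dots,A_K$ be disjoint events with $\Prob_i(A_i)\ge1-\delta$, where $0<\delta\le1/4$. Then $\max_i\mathrm{KL}(\Prob_i\,\|\,\Prob_0)\ge\frac14\ln(K/\delta)$.
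\end{lemma}

\begin{proof}
Some $i\ge1$ has $\Prob_0(A_i)\le\delta/K$. The data processing inequality for $\one_{A_i}$ gives $\mathrm{KL}(\Prob_i\,\|\,\Prob_0)\ge\frac34\ln(K/\delta)-\ln2$. It remains to note that $\ln2\le\frac12\ln(K/\delta)$.
\end{proof}

\begin{lemma}\label{LC}
Let $d\ne2\gamma$ and $\varsigma=\max\{2,d/\gamma\}$. Let $Q\subseteq[0,1]^d$ be a cube of side $b$, and let $\nu$ be a measure on $Q$ with total mass $s<\infty$. Let $\bG$ be a random, finitely supported signed measure on $Q$, with total variation $\|\bG\|$. Suppose that $\Ex\|\bG\|\le\kappa s$, and that $\Ex[\bG(u)^2]\le\kappa^2\nu(u^2)$ for all bounded Borel functions $u$. Then, for every $\lambda>0$,
\[
\Ex\sup_{u\in2\sC}\bigl(\bG(u)-\lambda\nu(u^2)\bigr)\le C\Bigl(\frac{\kappa^2}{\lambda}+\kappa b^\gamma\bigl(s^{1/2}+s^{1-1/\varsigma}\bigr)\Bigr),
\]
where $C$ depends only on $d$ and $\gamma$.
\end{lemma}

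\begin{proof}
For $l\ge0$, partition $Q$ into $2^{ld}$ dyadic subcubes of side $b_l=2^{-l}b$. Let $\mathscr V_l$ be the space of functions that are polynomials of degree at most $\lceil\gamma\rceil-1$ on each subcube. These spaces increase with $l$, and $\dim\mathscr V_l\le C2^{ld}$. For $u\in2\sC$, let $T_lu\in\mathscr V_l$ consist of the Taylor polynomials of $u$ at the centres of the subcubes. Then $|u-T_lu|\le Cb_l^\gamma$ on $Q$.

Almost surely, $\bG$ vanishes on the finite-dimensional space of $\nu$-null elements of $\mathscr V_l$. Take an $\mathrm L^2(\nu)$-orthonormal basis $\{e_i\}$ of a complement of that space, and put $W_l\df(\sum_i\bG(e_i)^2)^{1/2}$. Then $\Ex W_l^2\le C\kappa^22^{ld}$, and $|\bG(v)|\le W_l\,\nu(v^2)^{1/2}$ for all $v\in\mathscr V_l$.

Let $J\ge0$ be the least integer with $2^{Jd}\ge s$. Writing $u=T_0u+\sum_{l=1}^J(T_lu-T_{l-1}u)+(u-T_Ju)$, we obtain
\[
\bG(u)\le W_0\,\nu(u^2)^{1/2}+C\sqrt s\sum_{l=0}^Jb_l^\gamma W_l+Cb_J^\gamma\|\bG\| .
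\]
The first term is at most $\lambda\nu(u^2)+W_0^2/(4\lambda)$. Since $s\le\sqrt s\,2^{Jd/2}$, the other two terms have total expectation at most
\[
C\kappa b^\gamma\sqrt s\sum_{l=0}^J2^{l(d/2-\gamma)} .
\]
The last sum is at most $C$ if $d<2\gamma$, and at most $C(1+s^{1/2-\gamma/d})$ if $d>2\gamma$.
\end{proof}

\end{document}
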